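\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs for a Continuous-Time Model of Time-Inconsistent Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who keeps revising a plan may start a task and later give it up. Akagi et al.\ (2026) determined when this happens for a naive agent with a deadline, a power cost of effort, and generalized hyperbolic discounting. They used the answer to find optimal goals and reward schedules. We give simpler, self-contained proofs of their trajectory and abandonment theorems, and of all their design theorems, over the full parameter range. H\"older's inequality replaces the calculus of variations. The abandonment regimes then follow from the fact that one explicit increasing function crosses a constant once. The same function gives a short proof of their sufficient condition for exploitative rewards to be ineffective. We also show that this condition is necessary if such rewards are to be ineffective for every time horizon.
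\end{abstract}

\section{Introduction}
A teacher who sets an assignment, or an employer who offers a bonus, has to decide how much to ask for. A modest goal leaves effort unused, and an ambitious one may be dropped. The choice is harder when the agent discounts the future non-exponentially, because a goal that is acceptable today may be rejected later, after part of the work has been done \cite{strotz}.

Kleinberg and Oren \cite{ko} made such behavior a subject of algorithmic study. Akagi, Marumo, and Kurashima \cite{amk} obtained explicit solutions for \emph{progress-based tasks}, in which a single quantity must reach a goal by a deadline. Recently, Akagi, Kim, Fushihara, Nakahama, Miyazaki, and Kurashima \cite{source} treated these tasks in continuous time, with effort cost $v^\alpha$ at speed $v$, for any $\alpha>1$ and any generalized hyperbolic discount function. Their central result gives the agent's trajectory and the time at which the agent quits \cite[Theorems 1, 3, and 5]{source}. Their proofs use a sufficiency theorem from the calculus of variations and a series of separate derivative calculations. This paper shortens that analysis.

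Our first contribution is a simpler proof of the central result (Theorems~\ref{thm:general} and~\ref{thm:main}). One application of H\"older's inequality gives the best plan for reaching the goal, its uniqueness, and its cost. No relaxed problem or Euler--Lagrange equation is needed. We then measure time backward from the deadline and consider the largest goal $\Theta$ that an agent who has worked so far is willing to keep. Its derivative has the sign of $K-\alpha/(\alpha-1)$, where $K$ is an elementary function that increases from $1$ to infinity. This determines the three regimes of behavior.

Our second contribution concerns \emph{exploitative rewards}, which are attached to goals that the agent will abandon. Theorem~10 of \cite{source} says that they bring no gain when $\alpha$ is at most an explicit threshold. Its proof differentiates the progress twice, analyzes a five-term auxiliary function through two more derivatives, and ends with a first-crossing argument. We use the first-order condition at a maximum and Bernoulli's inequality. We also prove a converse: above the threshold, exploitation pays for all sufficiently long horizons (Theorem~\ref{thm:threshold}).

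Our third contribution concerns non-exploitative reward schedules. The benefit of finer splitting and its limit are proved in \cite{source} by differentiating in the number of stages in two regimes and expanding a binomial series. Both follow directly from the chord slopes of a concave function (Theorem~\ref{thm:schedule}).

The model and the results being reproved are due to Akagi et al. We retain their observation that a quitter never resumes, their case division for goals, and their H\"older--Jensen reduction for schedules, and we include these arguments in full. No result of \cite{source} is used as an input.

Section~2 discusses earlier work and Section~3 gives the model. Sections~4--6 state the results on behavior, goals, and schedules. Section~7 concludes, and all proofs are in Section~8.

\section{Related Work}
\paragraph{Progress-based tasks.}
The closest work is \cite{source}, together with its conference version \cite{akk}, which uses the variational method for exponential and hyperbolic discounting and concentrates on $\alpha=2$. We know of no other proofs of these results. The discrete-time predecessors \cite{amk,ak} solve the corresponding finite-dimensional planning problem in closed form. Minimizing a weighted sum of powers by H\"older's inequality is a standard device, and \cite{source} itself applies the inequality to the allocation of rewards.

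\paragraph{Discount functions.}
Generalized hyperbolic discounting comes from Loewenstein and Prelec \cite{lp}. Prelec \cite{prelec} identified decreasing impatience with log-convexity of the discount function. Section~\ref{sec:abandon} shows that this is the property that makes $K$ increase.

\paragraph{Naive agents in continuous time.}
The agent who replans without foreseeing later revisions goes back to Strotz \cite{strotz} and Pollak \cite{pollak}. Kaufmann \cite{kaufmann} finds reward thresholds that separate not starting, abandoning, and finishing an all-or-nothing task. His agents have projection bias, so their dynamics differ from those studied here.

\section{Model Definition}
\subsection{Task and Perceived Cost}
Fix a horizon $T>0$, a goal $\theta>0$, a reward $R>0$, and a cost exponent $\alpha>1$. Write
\[
q=\frac{\alpha}{\alpha-1}
\]
for the conjugate exponent. A \emph{plan} at time $t<T$ and progress $x$ is an absolutely continuous, non-decreasing function $y$ on $[t,T]$ with $y(t)=x$. Its \emph{perceived cost} is
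\[
\int_t^T\gamma_t(s)\,y'(s)^\alpha\,ds-\gamma_t(T)\,R\,\mathbf 1[y(T)\ge\theta].
\]

\subsection{Discount Function}
The discount factor $\gamma_t(s)\in(0,1]$ is jointly continuous on $0\le t\le s\le T$, and $\gamma_t(t)=1$. The further assumptions in \cite{source}, differentiability and monotonicity in $s$, are not needed for Theorem~\ref{thm:general}. All later numbered results concern \emph{generalized hyperbolic discounting},
\begin{equation}\label{eq:ghyp}
\gamma_t(s)=\bigl(1+\lambda(s-t)\bigr)^{-\mu/\lambda},\qquad \lambda,\mu>0.
\end{equation}

\subsection{Agent Behavior Model}
At $(t,x)$ the agent selects a plan of least perceived cost, breaking ties toward the larger initial speed. Let $v(t,x)$ be the initial speed of this plan. Actual progress is absolutely continuous and satisfies
\begin{equation}\label{eq:ode}
x(0)=0,\qquad x'(t)=v(t,x(t))\quad\text{for almost every }t.
\end{equation}
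An almost-everywhere equation cannot detect how a tie at a single instant is broken. We therefore apply the preference for progress to solutions as well: the agent's \emph{trajectory} is the pointwise largest solution of \eqref{eq:ode}. We will show that it exists, and that along it the agent works until quitting becomes strictly better. This is the convention implicit in \cite{source}.

\section{Properties of the Model}
\subsection{The Agent's Trajectory}
For $0\le t<T$, put
\[
D(t)=\int_t^T\gamma_t(s)^{-\frac1{\alpha-1}}\,ds,\qquad
\zeta(t)=\gamma_t(T)D(t)^{\alpha-1},\qquad
\rho(t)=\exp\Bigl(-\int_0^t\frac{ds}{D(s)}\Bigr).
\]
Since $D(t)=O(T-t)$, the function $\rho$ extends continuously by $\rho(T)=0$.

\begin{theorem}[{\cite[Theorem 1]{source}}]\label{thm:general}
Suppose that $\zeta$ is non-increasing. Let $t^*$ be the infimum of the times $t\in[0,T)$ with $\theta^\alpha\rho(t)^\alpha>R\zeta(t)$, or $t^*=T$ if there are none. Then the trajectory exists and equals
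\begin{equation}\label{eq:traj}
x^*(t)=\theta\bigl(1-\rho(\min\{t,t^*\})\bigr).
\end{equation}
In particular, the goal is reached if and only if $t^*=T$.
\end{theorem}

Thus $\rho(t)$ is the fraction of the task left to an agent who has not yet quit, and $t^*$ is the \emph{abandonment time}.

\subsection{Abandonment Time}\label{sec:abandon}
From now on assume \eqref{eq:ghyp}, and let $u=T-t$ denote the remaining time. Set
\[
\nu=\frac{\mu}{\lambda(\alpha-1)},\qquad p=p(u)=1+\lambda u,
\]
and define, for all $u\ge0$,
\begin{equation}\label{eq:WHK}
\begin{gathered}
W(u)=\int_0^u p(r)^\nu\,dr=\frac{p^{\nu+1}-1}{\lambda(\nu+1)},\qquad
H(u)=\frac{W}{p^\nu}=\frac{p-p^{-\nu}}{\lambda(\nu+1)},\\
K(u)=\frac{p^\nu+\nu/p}{\nu+1}=\frac{1+\lambda W}{p}.
\end{gathered}
\end{equation}
Then $D(t)=W(u)$ and $\zeta(t)=H(u)^{\alpha-1}$. The inequality defining $t^*$ becomes $\theta>\Theta(u)$, where
\begin{equation}\label{eq:Theta}
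\Theta(u)=R^{1/\alpha}H(u)^{1/q}\exp\Bigl(\int_u^T\frac{dr}{W(r)}\Bigr),\qquad 0<u\le T.
\end{equation}

\begin{lemma}[{\cite[Lemmas 2, 4, and 6]{source}}]\label{lem:shape}
The function $H$ is strictly increasing, and $K(u)=q$ has a unique solution $u_0>0$. With $m=\min\{T,u_0\}$, the function $\Theta$ strictly decreases on $(0,m]$ and strictly increases on $[m,T]$. For fixed $\alpha$ and $\mu$, we have $u_0\to\infty$ as $\lambda\to0$.
\end{lemma}

\begin{theorem}[{Main theorem; \cite[Theorems 3 and 5]{source}}]\label{thm:main}
Under \eqref{eq:ghyp}, the trajectory is \eqref{eq:traj}, with $\rho(t)=\exp\bigl(-\int_{T-t}^T dr/W(r)\bigr)$ and
\[
t^*=\begin{cases}
T&\text{if }\theta\le\Theta(m),\\
T-u_\theta&\text{if }\Theta(m)<\theta\le\Theta(T),\\
0&\text{if }\theta>\Theta(T).
\end{cases}
\]
Here $u_\theta$ is the unique point of $(m,T]$ with $\Theta(u_\theta)=\theta$. Some goal leads to abandonment after partial progress if and only if $T>u_0$.
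\end{theorem}

The number $u_0$ depends only on $\alpha,\lambda,\mu$. It is the longest horizon over which the agent finishes every task that it starts. By Lemma~\ref{lem:shape}, it grows without bound as the discounting approaches the exponential case.

In the notation of \cite{source},
\[
\Gamma_t(T)-\Gamma_t(t)=D(t),\qquad f_T(t)=\frac{R}{\Theta(T-t)^\alpha},\qquad
t_0=T-u_0,\qquad x_0^{\alpha-1}=p(u_0).
\]
Indeed, the substitution $p=x^{\alpha-1}$ turns their equation for $x_0$ into $(\alpha-1)(\nu+1)\,p\,(K-q)=0$.

\paragraph{Why $K$ increases.}
Suppose more generally that $\gamma_t(s)=d(s-t)$ with $d$ of class $C^2$. Put $w=d^{-1/(\alpha-1)}$, $W=\int_0^u w$, $H=W/w$, and $K=wH'=w-W(\log w)'$. Two terms cancel on differentiating, leaving
\[
K'=-W(\log w)''=\frac{W(\log d)''}{\alpha-1}.
\]
So $K$ is non-decreasing exactly when $d$ is log-convex. The proofs below need only the explicit case \eqref{eq:WHK}.

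\section{Optimal Goal-setting Problem}
A designer who is given $T$ and $R$ chooses $\theta$ to maximize the final progress. In the \emph{non-exploitative} version, the agent must reach the goal. In the \emph{exploitative} version, any goal is allowed.

\subsection{Non-Exploitative Reward Case}
Define, for $u\ge0$,
\[
F(u)=\begin{cases}
H(u)&\text{if }u\le u_0,\\[2pt]
H(u_0)\exp\bigl(q\int_{u_0}^u dr/W(r)\bigr)&\text{if }u\ge u_0.
\end{cases}
\]

\begin{theorem}[{\cite[Theorem 7 and Lemma 8]{source}}]\label{thm:honest}
Under \eqref{eq:ghyp}, the optimal non-exploitative goal is $\Theta(m)=R^{1/\alpha}F(T)^{1/q}$. It is strictly increasing in $R$ and in $T$.
\end{theorem}

\subsection{Exploitative Reward Case}
For $0<u\le T$, let
\[
P(u)=\Theta(u)-R^{1/\alpha}H(u)^{1/q}.
\]
This is $R^{1/\alpha}g(T-u)$ in the notation of \cite{source}.

\begin{theorem}[{\cite[Theorem 9]{source}}]\label{thm:exploit}
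Assume \eqref{eq:ghyp} and allow all goals. If $T>u_0$ and a maximizer $u^*$ of $P$ on $[u_0,T]$ satisfies $P(u^*)>\Theta(u_0)$, then the goal $\Theta(u^*)$ is optimal and yields progress $P(u^*)$. Otherwise the goal $\Theta(m)$ is optimal, and the agent reaches it.
\end{theorem}

We call exploitative rewards \emph{effective} in the first case. Part (a) of the next theorem is \cite[Theorem 10]{source}. In the other direction, that paper gives a numerical example; part (b) shows that its threshold is exact.

\begin{theorem}\label{thm:threshold}
Assume \eqref{eq:ghyp}, and let $\alpha_c=1+\bigl(\mu+\sqrt{\mu^2+4\lambda\mu}\bigr)/(2\lambda)$.
\begin{enumerate}
\item[(a)] If $1<\alpha\le\alpha_c$, exploitative rewards are ineffective for all $T$ and $R$.
\item[(b)] If $\alpha>\alpha_c$, they are effective for all sufficiently large $T$. With the other parameters fixed, the ratio of the best exploitative progress to the best non-exploitative progress tends to infinity with $T$.
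\end{enumerate}
\end{theorem}

\section{Optimal Reward Scheduling Problem}
The designer may also split the task into $N$ stages, with lengths $T_i\ge0$ summing to $T$, rewards $R_i\ge0$ summing to $R$, and goals $\theta_i\ge0$. The agent treats each stage as a separate task. Every goal must be reached, and the objective is $\sum_i\theta_i$. A stage with no time or no reward produces no progress.

\begin{theorem}[{\cite[Theorems 11 and 12]{source}}]\label{thm:schedule}
Under \eqref{eq:ghyp}, the unique optimal non-exploitative schedule with $N$ stages is
\[
T_i=T/N,\qquad R_i=R/N,\qquad \theta_i=(R/N)^{1/\alpha}F(T/N)^{1/q}.
\]
Its value $G(N)=R^{1/\alpha}\bigl(NF(T/N)\bigr)^{1/q}$ is strictly increasing in $N$ and tends to $R^{1/\alpha}T^{1/q}$.
\end{theorem}

The limit is free of $\lambda$ and $\mu$ because it depends on $F$ only through $F'(0)=1$.

\section{Conclusion}
For power costs and generalized hyperbolic discounting, the results of \cite{source} follow from elementary inequalities and the derivatives of $H$ and $K$. The comparison of $K$ with $q$ governs abandonment, the ratio $\Theta/K$ bounds what exploitation can achieve, and the concavity of $F$ governs scheduling. The power form of the cost is essential to our use of H\"older's inequality. We have not treated other costs, or discount functions for which $\zeta$ fails to be non-increasing.

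\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:general}}
\begin{proof}
Fix a state $(t,x)$ with $t<T$. If $x\ge\theta$, resting is the unique best plan. Let $x<\theta$. Among plans that miss the goal, resting is the unique best and costs $0$. For a plan of finite cost that reaches the goal, H\"older's inequality applied to $\gamma_t^{1/\alpha}y'$ and $\gamma_t^{-1/\alpha}$ gives
\[
\theta-x\le\int_t^T y'\,ds\le\Bigl(\int_t^T\gamma_t\,(y')^\alpha\,ds\Bigr)^{1/\alpha}D(t)^{1/q}.
\]
Equality holds throughout exactly when $y'=(\theta-x)\gamma_t^{-1/(\alpha-1)}/D(t)$ almost everywhere. This plan has perceived cost $\bigl((\theta-x)^\alpha-R\zeta(t)\bigr)/D(t)^{\alpha-1}$. Since $\gamma_t(t)=1$, it follows that
\[
v(t,x)=\begin{cases}
(\theta-x)/D(t)&\text{if }0\le\theta-x\le b(t),\\
0&\text{otherwise,}
\end{cases}
\]
where $b=(R\zeta)^{1/\alpha}$ is continuous and non-increasing.

The function $x^*$ solves \eqref{eq:ode}. For $t<t^*$, its gap $\theta-x^*=\theta\rho$ is at most $b$, and its derivative is $\theta\rho/D$. For $t^*<t<T$, choose $s\in[t^*,t)$ with $\theta\rho(s)>b(s)$. The gap is then $\theta\rho(t^*)\ge\theta\rho(s)>b(t)$, so $v=0$, as required.

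Let $x$ be any solution. It cannot exceed $\theta$, since $v=0$ above $\theta$. Hence $x'\le(\theta-x)/D$, so $(\theta-x)/\rho$ is non-decreasing on $[0,T)$ and $\theta-x\ge\theta\rho$. This gives $x\le x^*$ on $[0,t^*]$. If $\theta\rho(s)>b(s)$, the gap of $x$ also exceeds $b$ at $s$. The gap is constant while it exceeds $b$, and $b$ never rises, so $x$ is constant on $[s,T]$. Taking the infimum over such $s$ shows that $x$ is constant on $[t^*,T]$. Thus $x\le x^*$ everywhere.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shape} and Theorem~\ref{thm:main}}
\begin{proof}
Differentiating \eqref{eq:WHK} and then \eqref{eq:Theta} gives, for $u>0$,
\begin{equation}\label{eq:key}
H'=\frac{K}{p^\nu}=\frac{KH}{W}>0,\qquad
K'=\frac{\nu\lambda^2W}{p^2}>0,\qquad
\frac{\Theta'}{\Theta}=\frac{H'}{qH}-\frac1W=\frac{K-q}{qW}.
\end{equation}
So $H$ increases, and $K$ increases from $K(0)=1$ to infinity. It crosses $q>1$ once, at $u_0$, and $\Theta'$ has the sign of $u-u_0$. For fixed $u$ we have $W(u)\le ue^{\mu u/(\alpha-1)}$, so $K(u)=(1+\lambda W)/p\to1<q$ as $\lambda\to0$. Hence $u_0>u$ for all small $\lambda$. This proves the lemma.

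Since $\zeta(t)=H(T-t)^{\alpha-1}$ decreases, Theorem~\ref{thm:general} applies, and $t^*$ is determined by the condition $\theta>\Theta(T-t)$. As $t$ grows from $0$, the right side falls from $\Theta(T)$ to its minimum $\Theta(m)$ and then rises. This gives the three cases. A time $0<t^*<T$ arises exactly when $\Theta(m)<\theta<\Theta(T)$, and such goals exist exactly when $T>u_0$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:honest} and~\ref{thm:exploit}}
\begin{proof}
By Theorem~\ref{thm:main}, the goals that are reached are those up to $\Theta(m)$. By \eqref{eq:Theta}, this equals $R^{1/\alpha}F(T)^{1/q}$, and both branches of the continuous function $F$ are strictly increasing. This proves Theorem~\ref{thm:honest}.

Goals above $\Theta(T)$ yield no progress. The remaining goals are $\Theta(u)$ with $u_0<u\le T$, and they yield $\Theta(u)(1-\rho(T-u))=P(u)$. Including $u=u_0$ in the comparison changes nothing, because $P(u_0)<\Theta(u_0)$. Theorem~\ref{thm:exploit} follows.
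\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
The number $\alpha_c-1$ is the positive root of $\lambda a^2=\mu(a+1)$. So $\alpha\le\alpha_c$ means $\lambda(\alpha-1)^2\le\mu\alpha$, that is, $q\nu\ge1$.

(a) We may assume $T>u_0$. We first show that $\Theta/K$ decreases. Using in turn $W\le up^\nu$, $q>1$, Bernoulli's inequality $1-z^a\le a(1-z)$ for $z>0$ and $a\ge1$, and $K\ge1$, we get
\[
1-\frac uW\le1-p^{-\nu}\le1-p^{-q\nu}\le q\nu\Bigl(1-\frac1p\Bigr)
\le q\nu\Bigl(1-\frac1{pK}\Bigr)=\frac{q\nu\lambda W}{pK}.
\]
Since $K-1=\lambda(W-u)/p$, the identities \eqref{eq:key} give
\[
\frac{\Theta'}{\Theta}<\frac{K-1}{qW}=\frac{\lambda}{qp}\Bigl(1-\frac uW\Bigr)
\le\frac{\nu\lambda^2W}{p^2K}=\frac{K'}{K},
\]
as claimed.

Now maximize $P$ on $[u_0,T]$. At the endpoints, $P(u_0)<\Theta(u_0)$ and $P(T)=0$. At an interior maximum, \eqref{eq:key} and $\Theta-P=R^{1/\alpha}H^{1/q}$ give
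\[
0=qWP'=(K-q)\Theta-K(\Theta-P)=KP-q\Theta.
\]
At that point, therefore, $P=q\Theta/K\le q\Theta(u_0)/K(u_0)=\Theta(u_0)$.

(b) As $u\to\infty$, $W(u)$ has order $u^{1+\nu}$ and $H(u)$ has order $u$. Thus $\int_{u_0}^\infty dr/W(r)$ converges, and the non-exploitative optimum $R^{1/\alpha}F(T)^{1/q}$ is bounded in $T$. For $T>2u_0$, the goal $\Theta(T/2)$ yields progress $P(T/2)$. From $e^z-1\ge z$ and the monotonicity of $W$,
\[
P(T/2)\ge R^{1/\alpha}H(T/2)^{1/q}\,\frac{T}{2W(T)}.
\]
The right side has order $T^{1/q-\nu}$, which tends to infinity because $q\nu<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schedule}}
\begin{proof}
On $[0,u_0]$, the function $F=H$ is a positive multiple of $p-p^{-\nu}$, so it is strictly concave. For $u>u_0$,
\[
F'=\frac{qF}{W},\qquad F''=\frac{qF\,(q-p^\nu)}{W^2}<0,
\]
because $q<K<p^\nu$; the last inequality holds since $K$ is a weighted mean of $p^\nu$ and $1/p$. The one-sided derivatives agree at $u_0$, as $H'=KH/W$ and $K(u_0)=q$. Hence $F$ is strictly concave on $[0,\infty)$, with $F(0)=0$ and $F'(0)=1$.

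Theorem~\ref{thm:honest}, H\"older's inequality, and Jensen's inequality give
\[
\sum_i\theta_i\le\sum_iR_i^{1/\alpha}F(T_i)^{1/q}
\le R^{1/\alpha}\Bigl(\sum_iF(T_i)\Bigr)^{1/q}\le G(N).
\]
The stated schedule attains equality. Conversely, equality in the last step forces $T_i=T/N$, equality in the middle step then forces $R_i=R/N$, and equality in the first fixes each $\theta_i$.

Finally, $NF(T/N)$ is $T$ times the slope of the chord of $F$ over $[0,T/N]$. By strict concavity, it increases strictly with $N$, and its limit is $TF'(0)=T$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{source}
Y.~Akagi, H.~Kim, D.~Fushihara, R.~Nakahama, H.~Miyazaki, and T.~Kurashima.
A tractable continuous-time model for designing interventions for time-inconsistent agents.
arXiv:2607.02835, 2026.

\bibitem{akk}
Y.~Akagi, H.~Kim, and T.~Kurashima.
A continuous-time tractable model for present-biased agents.
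\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 39(13), 2025.

\bibitem{ak}
Y.~Akagi and T.~Kurashima.
Delta matters: An analytically tractable model for $\beta$--$\delta$ discounting agents.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 40(20), 2026.

\bibitem{amk}
Y.~Akagi, N.~Marumo, and T.~Kurashima.
Analytically tractable models for decision making under present bias.
\emph{Proceedings of the AAAI Conference on Artificial Intelligence}, 38(9), 2024.

\bibitem{kaufmann}
M.~Kaufmann.
Projection bias in effort choices.
arXiv:2104.04327, 2021.

\bibitem{ko}
J.~Kleinberg and S.~Oren.
Time-inconsistent planning: A computational problem in behavioral economics.
\emph{Proceedings of the ACM Conference on Economics and Computation}, 2014. arXiv:1405.1254.

\bibitem{lp}
G.~Loewenstein and D.~Prelec.
Anomalies in intertemporal choice: Evidence and an interpretation.
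\emph{Quarterly Journal of Economics}, 107(2):573--597, 1992.

\bibitem{pollak}
R.~A. Pollak.
Consistent planning.
\emph{Review of Economic Studies}, 35(2):201--208, 1968.

\bibitem{prelec}
D.~Prelec.
Decreasing impatience: A criterion for non-stationary time preference and ``hyperbolic'' discounting.
\emph{Scandinavian Journal of Economics}, 106(3):511--532, 2004.

\bibitem{strotz}
R.~H. Strotz.
Myopia and inconsistency in dynamic utility maximization.
\emph{Review of Economic Studies}, 23(3):165--180, 1955.

\end{thebibliography}

\end{document}
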